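\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bN}{\mathbf N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Link Prediction in Graphs with Unbalanced Cut Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richard, Ga\"iffas and Vayatis predict a graph from $d$ linear features by
penalizing the sum of the $\ell_1$ norm and the trace norm, and they ask which
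features are best. Consider an $n\times n$ adjacency matrix of rank $r$ with $k$
non-zero rows and columns. Whatever the features, their fast rates require
$d\gtrsim\min(k^2,n)$, and later lower bounds suggest that the penalty is to
blame. We show that this barrier disappears when the features are the weights of
unbalanced random cuts. If each node picks its side with bias $\theta$, the number
of cuts that the penalty needs is of order
\[
kr+\min(k/\theta^2,\,k^2)\log n ,
\]
with matching upper and lower bounds for $\log n\le k\le n^{1/2-\delta}$. Even
splits thus require $k^2\log n$ features, while three-to-one splits require only
$k(r+\log n)$. In the latter case the same convex program has squared error
$O(\sigma^2k(r+\log n)/d)$ under noise, which is optimal among all estimators and
all feature maps with bounded entries.
\end{abstract}

\section{Introduction}

A large network is often tracked through a few summary statistics, from which its
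edges must then be reconstructed. In a market, for instance, one may forecast the
volume traded between groups of users and groups of products, and ask which
individual purchases account for these volumes. Richard, Ga\"iffas and Vayatis
\cite{RGV} formalize this task. They let $d$ linear features of the graph follow a
vector autoregression, and they reconstruct the next adjacency matrix with the sum
of the $\ell_1$ norm and the trace norm, a penalty from \cite{GL,RSV}. Their
oracle inequalities contain one term for the number of edges and one for the rank.
They leave open the choice of the feature map.

A matrix of rank $r$ supported on a $k\times k$ block has only about $kr$
parameters, and one would like the two penalties together to reach this number.
The known results point the other way. Oymak et al.\ \cite{Oymak} proved, for
several standard ensembles, that every combination of the two norms needs about
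$\min(k^2,nr)$ measurements. For Gaussian measurements their bound also covers
cone constraints. Related obstructions appear in \cite{LV,KSJ}. Subsequent work
has therefore changed the estimator. It uses norms that are hard to compute
\cite{ROV}, non-convex iterations that require peaky factors \cite{LWB}, or
two-stage decoders for specially nested measurements \cite{BR,FGJR}. The last
approach needs $O(kr\log(en/k))$ measurements \cite[Theorem~3]{FGJR}. See
\cite{CMR} for a recent survey.

We keep the estimator of \cite{RGV} and take as features the weights of
independent random cuts. Cuts have long been used to learn sparse graphs, with a
number of queries governed by the number of edges \cite{CK,SK}. We prove that
$O(k(r+\log n))$ cuts suffice, although the graph may have $k^2$ edges, provided
that the two sides of a cut have different sizes. We also determine how this number
degrades to $k^2\log n$ as the cuts become balanced.

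The reason is that an unbalanced cut is sensitive to the degrees of the nodes, and
the $\ell_1$ norm of a non-negative matrix is a function of its degrees. The
$\ell_1$ penalty then pays for each active node instead of each edge. This has two
precedents. Uncentered measurements are known to help in the recovery of
non-negative vectors, where they make the $\ell_1$ penalty unnecessary
\cite{SH,KJ}. Biasing a product distribution is known to expose interactions
through first-order correlations \cite{KST}. To our knowledge, neither effect has
been shown to make the sum of the two norms statistically optimal.

Section~2 sets up the problem and states the main result. Section~3 contains the
upper bounds, including one for the joint procedure of \cite{RGV}. Section~4
contains the lower bounds and a discussion. Proofs are in the Appendix.

\section{Estimation of low-rank graphs with cut features}

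\paragraph{Sparse low-rank graphs.}
Let $n\ge3$ and $1\le r\le k\le n$. We denote by $\cG(k,r)$ the set of $n\times n$
matrices with non-negative entries, rank at most $r$, at most $k$ non-zero rows
and at most $k$ non-zero columns. Nothing is assumed about the size of the entries
or about the singular vectors. Rows and columns are the two classes of nodes of a
weighted bipartite graph, such as users and products. A general graph is
represented by giving each node one copy as a source and one as a target. A
\emph{block} is a set $B=I\times J$ with $|I|=|J|=k$. Its indicator matrix is
called a \emph{biclique}, and belongs to $\cG(k,1)$.

\paragraph{Cut features.}
Fix $\theta\in[0,1/2]$. For $j=1,\dots,d$, let $x_j,x'_j\in\{\pm1\}^n$ assign a
side to every row and every column. All these signs are independent with mean
$\theta$. We put
\begin{equation}\label{eq:cuts}
\Omega_j=\tfrac12\big(\one\one^\top-x_jx_j'^\top\big),\qquad
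\omega(A)=\big(\inr{\Omega_1,A},\dots,\inr{\Omega_d,A}\big).
\end{equation}
The matrix $\Omega_j$ has entries in $\{0,1\}$, and $\inr{\Omega_j,A}$ is the total
weight of the edges crossing the $j$th cut. On average the nodes are split evenly
when $\theta=0$, and three to one when $\theta=1/2$.

\paragraph{Notations.}
We write $\norm\cdot_F$, $\norm\cdot_*$ and $\norm\cdot_\op$ for the Frobenius,
trace and operator norms. The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are
entry-wise, and $\norm\cdot_0$ counts non-zero entries. The matrix $H_B$ agrees
with $H$ on $B$ and vanishes elsewhere. The letters $c,C$ denote positive absolute
constants that may change from line to line. Finally,
\[
L=\log n,\qquad q=\min(k/\theta^2,\,k^2),\qquad D=kr+qL,
\]
with $q=k^2$ if $\theta=0$. Note that $q\ge k$.

\subsection{The penalized procedures}

Let $\cA$ be either $\R^{n\times n}$ or $\R_+^{n\times n}$. In the model of
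\cite{RGV}, the graphs $A_0,A_1,\dots$ satisfy
$\omega(A_{t+1})=W_0^\top\omega(A_t)+N_{t+1}$, where the $N_t$ are martingale
increments. Stacking the first $T$ equations as rows gives
$\bX_T=\bX_{T-1}W_0+\bN_T$. The joint estimator $(\hat A,\hat W)$ minimizes
\begin{equation}\label{eq:joint}
\frac1{dT}\norm{\bX_T-\bX_{T-1}W}_F^2+\kappa\norm W_1
+\frac1d\norm{\omega(A)-W^\top\omega(A_T)}_2^2+\tau\norm A_*+\gamma\norm A_1
\end{equation}
over $\cA\times\R^{d\times d}$. In particular, $\hat A$ solves the \emph{graph
step}
\begin{equation}\label{eq:step}
\hat A(y)\in\argmin_{A\in\cA}\Big\{\frac1d\norm{\omega(A)-y}_2^2
+\tau\norm A_*+\gamma\norm A_1\Big\}
\end{equation}
for the forecast $y=\hat W^\top\omega(A_T)$. When the features of a graph $A$ are
known exactly, the corresponding program is
\begin{equation}\label{eq:exact}
\min\big\{\tau\norm{A'}_*+\gamma\norm{A'}_1:\ A'\in\cA,\ \omega(A')=\omega(A)\big\}.
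\end{equation}

\subsection{Main result}

Let $d^*$ be the least $d$ such that, with probability at least $1/2$, some pair
$\tau,\gamma\ge0$ makes every $A\in\cG(k,r)$ the unique solution of
\eqref{eq:exact}. Fix $\delta\in(0,1/2)$. For $n\ge n_0(\delta)$, for
$\log n\le k\le n^{1/2-\delta}$, and for all $r\le k$ and $\theta\in[0,1/2]$, we
prove that
\begin{equation}\label{eq:main}
\frac\delta{16}\Big(kr+\min\Big(\frac k{\theta^2},k^2\Big)\log n\Big)
\ \le\ d^*\ \le\
C\Big(kr+\min\Big(\frac k{\theta^2},k^2\Big)\log n\Big).
\end{equation}
The quadratic barrier is therefore present for $\theta\le k^{-1/2}$, and it
recedes as $\theta$ grows beyond this value. The upper bound holds for every
$k\le n$ and is stable under noise. At $\theta=1/2$, no feature map with bounded
entries and no estimator can do better under noise, up to constants.

\section{Recovery inequalities}

Throughout this section the features are the cuts \eqref{eq:cuts}. The smoothing
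parameters are
\begin{equation}\label{eq:tuning}
\tau=\lambda\sqrt k,\qquad\gamma=\lambda\sqrt{\log n}
\end{equation}
for some $\lambda>0$, and we write $b=\lambda\sqrt D$. The ratio $\tau/\gamma$
depends on neither $r$ nor $\theta$. The first result allows arbitrary errors in
the features.

\begin{theorem}\label{thm:uniform}
Suppose that $d\ge CD$. There is an event of probability at least $1-e^{-cd}$,
depending only on the cuts, on which the following holds for all $A\in\cG(k,r)$
and all $\lambda>0$. The matrix $A$ is the unique solution of \eqref{eq:exact},
and for every $y\in\R^d$,
\[
\norm{\hat A(y)-A}_F\le C\Big(b+\frac{\norm{y-\omega(A)}_2^2}{d\,b}\Big).
\]
\end{theorem}

If the features are known with root mean square error $\eps$, the choice $b=\eps$
recovers the whole matrix with Frobenius error $O(\eps)$.

Since the event is uniform in $A$ and $y$, it also applies to a sequence of graphs
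that depends on the cuts. Let $S$ be the support of $W_0$. As in \cite{RGV}, we use
a restricted eigenvalue constant for the autoregression. We let $\mu_1$ be the
least number such that $\norm{W_S}_F\le\mu_1\norm{\bX_{T-1}W}_F/\sqrt{dT}$ whenever
$\norm{W_{S^c}}_1\le7\norm{W_S}_1$.

\begin{theorem}\label{thm:joint}
On the event of Theorem~\ref{thm:uniform}, suppose that
\[
\kappa\ge\frac4{dT}\norm{\bX_{T-1}^\top\bN_T}_\infty
\qquad\text{and}\qquad
b\,\norm{\omega(A_T)}_\infty\le c\,\kappa\sqrt d .
\]
Then every minimizer of \eqref{eq:joint} satisfies, for all $A\in\cG(k,r)$,
\[
\norm{\hat A-A}_F\le Cb+\frac Cb\Big(\frac1d\norm{\omega(A)-W_0^\top\omega(A_T)}_2^2
+\mu_1^2\norm{W_0}_0\,\kappa^2\Big).
\]
\end{theorem}

The lower bound on $\kappa$ is of the type used in \cite{RGV}, where it leads to
$\kappa$ of order $T^{-1/2}$. Suppose that the conditional expectation of
$A_{T+1}$, given the cuts and the past, lies in $\cG(k,r)$. Taking it as $A$
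cancels the first term in the parentheses. With $b$ proportional to $\kappa$, the
error on the edges is then proportional to $\kappa$. No restricted eigenvalue
condition on the graph is assumed.

Independent errors in the features are averaged out by the graph step, at the
following rate.

\begin{theorem}\label{thm:noise}
Suppose that $k\ge\log n$ and $d\ge CD$. Fix $A\in\cG(k,r)$ and let
$y=\omega(A)+N$. Assume that $N$ is independent of the cuts and has independent
coordinates, with $\E e^{uN_j}\le e^{\sigma^2u^2/2}$ for all $u\in\R$. If
$\lambda=C'\sigma/\sqrt d$ for a large enough absolute constant $C'$, then
\[
\norm{\hat A(y)-A}_F^2\le C\sigma^2\,\frac{kr+\min(k/\theta^2,k^2)\log n}d
\]
with probability at least $1-e^{-cd}-4/n$.
\end{theorem}

\section{Lower bounds}

For an arbitrary non-zero feature map, recall the variance terms of \cite{RGV}:
\[
v_\infty^2=\max_{i,l}\frac1d\sum_j(\Omega_j)_{il}^2,\qquad
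v_\op^2=\max\Big\{\Big\|\frac1d\sum_j\Omega_j^\top\Omega_j\Big\|_\op,\
\Big\|\frac1d\sum_j\Omega_j\Omega_j^\top\Big\|_\op\Big\}.
\]
Cuts satisfy $v_\infty\le1$.

\subsection{The imbalance is necessary}

\begin{theorem}\label{thm:bias}
Fix $\delta\in(0,1/2)$. Let $\log n\le k\le n^{1/2-\delta}$, let $A$ be a fixed
biclique, and take $d\le\delta qL/15$ random cuts. With probability tending to one
as $n\to\infty$, uniformly in $k$, $\theta$ and $d$, there is a matrix
$A'\in[0,1]^{n\times n}$ such that
\[
\omega(A')=\omega(A),\qquad\norm{A'}_1=\norm A_1,\qquad
\norm{A'}_*\le n^{-\delta/2}\norm A_* .
\]
\end{theorem}

No non-decreasing function of the two norms can then single out $A$, even under the
constraint that all entries lie in $[0,1]$. Moreover, $\omega$ cannot be injective
on $\cG(k,r)$ if $d<kr$, because this class contains all non-negative matrices
supported on a given $k\times r$ rectangle. Hence
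$d^*\ge\max(kr,\delta qL/15)\ge\delta D/16$. Together with
Theorem~\ref{thm:uniform}, this proves \eqref{eq:main}.

\subsection{Unbalanced cuts are optimal features}

\begin{theorem}\label{thm:minimax}
Let $k\le n/2$, let $\omega$ be any feature map with $v_\infty\le1$, and let
$y=\omega(A)+N$ with $N\sim\mathcal N(0,\sigma^2I_d)$. For every estimator
$\tilde A$ there is an $A\in\cG(k,r)$ such that, with probability at least $1/20$,
\[
\norm{\tilde A-A}_F^2\ge\frac{\sigma^2}{80}
\Big[\exp\Big(\frac{k(r+\log(n/k))}{8d}\Big)-1\Big]
\ge\frac{\sigma^2k(r+\log(n/k))}{640\,d}.
\]
The same holds if $\omega$ is random and independent of $N$.
\end{theorem}

Take $\theta=1/2$ and $\log n\le k\le n^{1-\delta}$. The second bound matches the
rate of Theorem~\ref{thm:noise}. The first shows that an error $O(\sigma^2)$
requires $d\gtrsim k(r+\log n)$, so the condition on $d$ is also optimal. Up to
constants depending on $\delta$, this settles the choice of features for the graph
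step on $\cG(k,r)$.

\subsection{Restricted eigenvalues cannot give these rates}

The fast rates of \cite{RGV} involve a second constant $\mu_2$. Let $A$ be the
biclique on $B$. Let $\cP_A^\perp(H)$ be obtained by projecting the columns and
rows of $H$ orthogonally to those of $A$, and put $\cP_A(H)=H-\cP_A^\perp(H)$. For
$\beta>0$, let $\mu(A,\beta)\in[0,\infty]$ be the least $\mu$ such that
$\norm{H_B}_F\le\mu\norm{\omega(H)}_2/\sqrt d$ for all $H\in\R^{n\times n}$ with
\begin{equation}\label{eq:cone}
\norm{\cP_A^\perp(H)}_*+\beta\norm{H_{B^c}}_1
\le5\big(\norm{\cP_A(H)}_*+\beta\norm{H_B}_1\big).
\end{equation}
Setting $W'=0$ in \cite[Definition~1]{RGV} gives $\mu_2\ge\mu(A,\gamma/\tau)$. Here
we read the cone of that definition as a set of signed matrices, as its application
to $\hat A-A$ requires.

\begin{proposition}\label{prop:RE}
Let $k\le n/2$ and let $\omega$ be any non-zero feature map.
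\begin{enumerate}
\item[(i)] If $d\le\min(k^2,n)/400$, some biclique $A$ has $\mu(A,\beta)=\infty$ for
all $\beta$.
\item[(ii)] For every $d$, some biclique $A$ satisfies, for all $\beta$ and all
$\alpha\in(0,1)$,
\[
\mu(A,\beta)^2\big(\alpha^2v_\op^2+(1-\alpha)^2k^2v_\infty^2\big)\ge\min(k^2,n)/32 .
\]
\end{enumerate}
\end{proposition}

By (ii), for every feature map there is a biclique at which the graph terms of
\cite[Theorem~3]{RGV} are at least $\sigma^2\min(k^2,n)\log(n)/d$. For
$k\le\sqrt n$, this exceeds the rate of Theorem~\ref{thm:noise} at $r=1$,
$\theta=1/2$ by a factor of order $k$. By (i), these terms can be infinite at
values of $d$ for which Theorem~\ref{thm:uniform} already gives exact recovery.

\subsection{Discussion}

\begin{enumerate}
\item {\it Non-negativity is essential.} For signed matrices, the argument of
\cite{Oymak} applies to every feature map. Let $\Pi$ be the orthogonal projection
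onto the span of the $\Omega_j$. Let $A=uv^\top$, where $u,v$ are independent
uniform vectors of $\{0,\pm1\}^n$ with $k$ non-zero entries. Then
$\E\norm{\Pi A}_F^2\le dk^2/n^2$. If $d<\min(k^2,n)$, it follows that for some such
$A$, the matrix $\Pi A$ has the same features and is smaller in both norms.

\item {\it Balanced cuts still determine the graph.} Let $k\le n/2$. Applying
Proposition~\ref{prop:lower} below with blocks of side $2k$ shows that
$Ck(r+\log n)$ cuts are injective on $\cG(k,r)$ with high probability, for every
$\theta$. The dependence on $\theta$ in \eqref{eq:main} is thus a property of the
convex program.

\item {\it What is not covered.} Theorems~\ref{thm:noise} and~\ref{thm:minimax}
concern the graph step. Theorem~\ref{thm:joint} takes the autoregressive model as
given, and we do not claim that its dependence on $W_0$ is optimal. We have not
determined the dependence on $\theta$ for $k\ge\sqrt n$. We also leave open the
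case $x_j=x'_j$, in which the cuts do not see the diagonal of $A$.
\end{enumerate}

\appendix
\section{Proofs of the main results}

Write $x_j=\theta\one+\xi_j$ and $x'_j=\theta\one+\eta_j$. The coordinates of
$\xi_j$ and $\eta_j$ are independent, centered and bounded by $3/2$, with variance
$\nu=1-\theta^2\in[3/4,1]$. For every matrix $H$,
\begin{equation}\label{eq:expand}
2\inr{\Omega_j,H}=\nu\,\one^\top H\one-\theta\,\xi_j^\top H\one
-\theta\,\eta_j^\top H^\top\one-\xi_j^\top H\eta_j .
\end{equation}
The four terms are orthogonal in $L^2$. This leads us to the norm
\[
\norm H_\theta^2=(\one^\top H\one)^2+\theta^2\norm{H\one}_2^2
+\theta^2\norm{H^\top\one}_2^2+\norm H_F^2 ,
\]
which controls the degrees as well as the entries. We also put
\[
\Psi(A)=\sqrt k\,\norm A_*+\sqrt L\,\norm A_1,\qquad
R_B(H)=\sqrt k\,\norm{H_B}_*+\sqrt L\,\norm{H_{B^c}}_1 .
\]
Under \eqref{eq:tuning}, the penalty equals $\lambda\Psi$. The two probabilistic
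estimates used below, Propositions~\ref{prop:lower} and~\ref{prop:noise}, are
proved in Section~\ref{sec:conc}.

\subsection{Proof of Theorem~\ref{thm:uniform}}

The usual analysis linearizes the $\ell_1$ norm along the sign pattern of $A$. The
next lemma uses the indicators of whole rows and whole columns instead.

\begin{lemma}\label{lem:pen}
If $A\in\cG(k,r)$ is supported on the block $B=I\times J$, then for every $H$,
\[
\Psi(A)-\Psi(A+H)\le3\sqrt D\,\norm H_\theta-\tfrac12R_B(H).
\]
\end{lemma}

\begin{proof}
Suppose that $\theta>0$. Since $A$ is non-negative and vanishes outside the rows
of $I$,
\begin{align*}
\norm{A+H}_1&\ge\sum_{i\in I}\sum_l(A+H)_{il}+\sum_{i\notin I}\sum_l|H_{il}|\\
&\ge\norm A_1-\sqrt k\,\norm{H\one}_2+\sum_{i\notin I}\sum_l|H_{il}| .
\end{align*}
The same holds for the columns. Every entry outside $B$ lies in a row outside $I$
or in a column outside $J$. Averaging the two inequalities therefore gives
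\[
\norm A_1-\norm{A+H}_1\le\frac{\sqrt k}\theta\norm H_\theta-\frac12\norm{H_{B^c}}_1 .
\]
For every $\theta\ge0$, the left side is also at most
$\norm{H_B}_1-\norm{H_{B^c}}_1\le k\norm H_F-\norm{H_{B^c}}_1$. Hence
\begin{equation}\label{eq:l1}
\norm A_1-\norm{A+H}_1\le\sqrt q\,\norm H_\theta-\tfrac12\norm{H_{B^c}}_1 .
\end{equation}
Restriction to a block does not increase the trace norm. Denoting by $\sigma_i$ the
singular values in decreasing order, Mirsky's inequality \cite{Mirsky} gives
\[
\norm{A+H}_*\ge\norm{A+H_B}_*\ge\sum_i|\sigma_i(A)-\sigma_i(H_B)|
\ge\norm A_*+\norm{H_B}_*-2\sum_{i\le r}\sigma_i(H_B).
\]
The last sum is at most $\sqrt r\,\norm H_\theta$. We combine this with
\eqref{eq:l1} and use $2\sqrt{kr}+\sqrt{qL}\le3\sqrt D$.
\end{proof}

The event of the theorem is that of Proposition~\ref{prop:lower}. Put
$u=\norm{\omega(H)}_2/\sqrt d$. On this event,
$4\sqrt D\,\norm H_\theta\le C_1\sqrt D\,u+R_B(H)/6$ for an absolute constant
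$C_1$. With Lemma~\ref{lem:pen} we obtain, for all $A\in\cG(k,r)$ supported on $B$
and all $H$,
\begin{equation}\label{eq:key}
\Psi(A)-\Psi(A+H)\le C_1\sqrt D\,u-\sqrt D\,\norm H_\theta-\tfrac13R_B(H).
\end{equation}
If $\omega(H)=0$ and $H\ne0$, the right side is negative. So $A$ is the unique
solution of \eqref{eq:exact}.

Now take $H=\hat A(y)-A$. Comparing the values of \eqref{eq:step} at $\hat A(y)$
and at $A$, and using \eqref{eq:key}, we get
\begin{equation}\label{eq:basic}
u^2+b\norm H_\theta+\frac\lambda3R_B(H)\le\frac2d\inr{y-\omega(A),\omega(H)}+C_1bu .
\end{equation}
Let $\eps=\norm{y-\omega(A)}_2/\sqrt d$. The right side is at most
$(2\eps+C_1b)u\le u^2+(2\eps+C_1b)^2/4$. Since $\norm H_F\le\norm H_\theta$, the
theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:joint}}

Put $H=\hat A-A$, $\Delta=\hat W-W_0$ and
\[
F=\frac{\norm{\bX_{T-1}\Delta}_F}{\sqrt{dT}},\qquad
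\hat\eps=\frac{\norm{\omega(\hat A)-\hat W^\top\omega(A_T)}_2}{\sqrt d},\qquad
\eps=\frac{\norm{\omega(A)-W_0^\top\omega(A_T)}_2}{\sqrt d}.
\]
We compare the values of \eqref{eq:joint} at $(\hat A,\hat W)$ and at $(A,W_0)$.
The condition on $\kappa$ and \eqref{eq:key} give
\[
F^2+\hat\eps^2+b\norm H_\theta\le\eps^2+\frac\kappa2\norm\Delta_1
+\kappa\big(\norm{\Delta_S}_1-\norm{\Delta_{S^c}}_1\big)+C_1bu .
\]
By the triangle inequality,
$u\le\hat\eps+\eps+\norm{\omega(A_T)}_\infty\norm\Delta_1/\sqrt d$. If $c=1/(4C_1)$,
the condition on $b$ gives $C_1bu\le C_1b(\hat\eps+\eps)+\kappa\norm\Delta_1/4$.
Therefore
\[
F^2+\hat\eps^2+b\norm H_\theta\le\eps^2+C_1b(\hat\eps+\eps)
+\frac\kappa4\big(7\norm{\Delta_S}_1-\norm{\Delta_{S^c}}_1\big).
\]
If the last term is positive, the definition of $\mu_1$ applies to $\Delta$. This
term is thus always at most
$\frac74\kappa\sqrt{\norm{W_0}_0}\,\mu_1F\le F^2+\mu_1^2\norm{W_0}_0\kappa^2$.
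Finally, $C_1b(\hat\eps+\eps)\le\hat\eps^2+\eps^2+C_1^2b^2/2$. We are left with
\[
b\norm H_\theta\le2\eps^2+C_1^2b^2/2+\mu_1^2\norm{W_0}_0\kappa^2,
\]
which is the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:noise}}

Fix a block $B$ that supports $A$, and work on the events of
Propositions~\ref{prop:lower} and~\ref{prop:noise}. If $C'$ is large enough, the
second of these gives
\[
\frac2d\inr{N,\omega(H)}\le\frac b3\norm H_\theta+\frac\lambda3R_B(H).
\]
Then \eqref{eq:basic} yields
$u^2+\frac23b\norm H_\theta\le C_1bu\le u^2+C_1^2b^2/4$. Hence
$\norm H_F^2\le Cb^2=C\lambda^2D$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bias}}

We express the features of $A$ as an average over a large set of other edges. The
tool is half-space depth, which is classical in the study of random $\pm1$
polytopes \cite{DFM}.

To each pair $(i,l)$ attach the vector
$\phi_{il}=(x_{j,i}\,x'_{j,l})_{j\le d}\in\{\pm1\}^d$. Its law $P$ has independent
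coordinates of mean $\theta^2$. Let $z$ be the average of the $\phi_{il}$ over the
support $I\times J$ of $A$, so that $\omega(A)=k^2(\one-z)/2$. Put
$m=z-\theta^2\one$.

\paragraph{Step 1: $z$ is close to the mean of $P$.}
The $z_j$ are independent. Each is a product of two independent averages of $k$
signs of mean $\theta$. Thus
\[
\E m_j^2=(\theta^2+\nu/k)^2-\theta^4\le2\theta^2/k+1/k^2\le3/q,
\]
and $\E\norm m_2^2\le\delta L/5$. Since $m_j^2\le2$, the variance of $\norm m_2^2$
is at most $2\delta L/5$. If $|m_j|>1/4$, one of the two averages differs from
$\theta$ by more than $1/8$. By Hoeffding's inequality, this has probability at
most $4e^{-k/128}$. We have $d\le k^3$ and $k\ge L$. Chebyshev's inequality and a
union bound now show that, with probability tending to one,
\begin{equation}\label{eq:z}
\norm m_2^2\le\delta L/4\qquad\text{and}\qquad\norm z_\infty\le1/2 .
\end{equation}

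\paragraph{Step 2: every half-space through $z$ has large measure.}
Fix $z$ satisfying \eqref{eq:z}, and let $Q$ be the product measure on
$\{\pm1\}^d$ with mean $z$. For $w\in\R^d\setminus\{0\}$, put
$U(\phi)=\inr{w,\phi-z}$. Under $Q$, the $j$th coordinate has kurtosis
$(1+3z_j^2)/(1-z_j^2)\le3$. Hence $\E_QU^4\le3(\E_QU^2)^2$, and H\"older's
inequality gives $(\E_Q|U|)^2\ge\E_QU^2/3$. As $U$ is centered under $Q$,
\[
Q(U\ge0)\ge\frac{(\E_Q\max(U,0))^2}{\E_QU^2}
=\frac{(\E_Q|U|)^2}{4\,\E_QU^2}\ge\frac1{12}.
\]
On the other hand,
\[
\E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_j\Big(1+\frac{m_j^2}{1-\theta^4}\Big)
\le e^{2\norm m_2^2}\le n^{\delta/2}.
\]
By the Cauchy--Schwarz inequality, $P(U\ge0)\ge n^{-\delta/2}/144$.

\paragraph{Step 3: every such half-space contains many $\phi_{il}$.}
Split the $n^2$ pairs $(i,l)$ into $n$ perfect matchings. Within one matching, the
$\phi_{il}$ are $n$ independent samples from $P$. Half-spaces of $\R^d$ have VC
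dimension $d+1$. The expected largest difference between their empirical measure on
a matching and their $P$-measure is therefore at most $C\sqrt{(d+1)/n}$
\cite[Theorem~8.3.23]{Ver}. Averaging over the matchings gives the same bound for
the empirical measure of all $n^2$ vectors. This bound is at most
$Cn^{-\delta}\sqrt L=o(n^{-\delta/2})$. It is uniform over half-spaces, so the
dependence of $z$ on the cuts is harmless. By Markov's inequality, with probability
tending to one,
\begin{equation}\label{eq:depth}
\#\{(i,l):\inr{w,\phi_{il}}\ge\inr{w,z}\}\ge n^{2-\delta}
\qquad\text{for all }w\in\R^d .
\end{equation}

\paragraph{Step 4: construction of $A'$.}
Let $K$ be the set of matrices $p$ with $0\le p_{il}\le n^{\delta-2}$ and
$\sum p_{il}=1$. Given $w$, the uniform distribution on the set in
\eqref{eq:depth} belongs to $K$ and satisfies
$\inr{w,\sum p_{il}\phi_{il}}\ge\inr{w,z}$. So no hyperplane strictly separates $z$
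from the compact convex set $\{\sum p_{il}\phi_{il}:p\in K\}$. Hence
$z=\sum p_{il}\phi_{il}$ for some $p\in K$. The matrix $A'=k^2p$ has entries in
$[0,1]$, and it has the same features and the same $\ell_1$ norm as $A$. Since
$\norm p_F^2\le n^{\delta-2}$,
\[
\norm{A'}_*\le\sqrt n\,\norm{A'}_F\le k^2n^{(\delta-1)/2}\le kn^{-\delta/2}
=n^{-\delta/2}\norm A_* .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}

We apply Fano's method to two priors. Both have the form $A=a\sum_{i=1}^pE_i$,
where $a>0$ and the $E_i$ are independent, each uniform on a set of $g\ge2$
matrices. A unit matrix is a matrix with one entry equal to $1$ and all others
zero.
\begin{itemize}
\item In the first, $p=kr$ and $g=2$. The matrix $E_i$ is either zero or the unit
matrix at the $i$th position of a fixed $k\times r$ rectangle.
\item In the second, $p=k$ and $g=\lfloor n/k\rfloor$. The matrix $E_i$ is a unit
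matrix in the first column, placed in the $i$th of $k$ disjoint groups of $g$ rows.
\end{itemize}
Both priors are supported on $\cG(k,r)$. Since
$\log\lfloor n/k\rfloor\ge\frac12\log(n/k)$, one of them satisfies
$p\log g\ge k(r+\log(n/k))/4$, and we use that one.

By independence and $v_\infty\le1$, we have
$\sum_j\operatorname{Var}\inr{\Omega_j,A}\le dpa^2$. The capacity bound for the
Gaussian channel shows that the mutual information between $A$ and $y$ is at most
$\frac d2\log(1+pa^2/\sigma^2)$. We make this equal to $\frac p4\log g$ by choosing
\[
pa^2=\sigma^2\Big[\exp\Big(\frac{p\log g}{2d}\Big)-1\Big].
\]
Round $\tilde A$ to a nearest point in the support of the prior. Let $f$ be the
fraction of the $E_i$ that this point gets wrong. Then
$\norm{\tilde A-A}_F^2\ge pa^2f/4$. Let $h$ denote the binary entropy. By
independence of the $E_i$, Fano's inequality and concavity of $h$, the mutual
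information is at least $p\,[(1-\E f)\log g-h(\E f)]$. If $\E f\le1/10$, this
exceeds $\frac p4\log g$, because $h(1/10)<\frac12\log2$. Hence $\E f>1/10$. As
$f\le1$, we get $\P(f\ge1/20)\ge1/20$, which gives the claim. The prior does not
depend on $\omega$, so a random $\omega$ is handled by conditioning.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:RE}}

Choose uniformly two disjoint sets $I,I'$ of $k$ rows and, independently, two
disjoint sets $J,J'$ of $k$ columns. Let $A$ be the biclique on $B=I\times J$, and
put
\[
H=(\one_I-\one_{I'})(\one_J-\one_{J'})^\top .
\]
Each factor has second moment matrix
$\frac{2k}{n-1}(\mathrm{Id}-\one\one^\top/n)\preceq\frac{4k}n\mathrm{Id}$. Therefore
\begin{equation}\label{eq:iso}
\E\inr{X,H}^2\le16k^2\norm X_F^2/n^2\qquad\text{for every matrix }X.
\end{equation}

Let $E$ satisfy $\norm E_*\le k/5$ and $\norm E_1\le k^2/5$, and put $H'=H-E$.
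Since $\cP_A^\perp(H)=\one_{I'}\one_{J'}^\top$, we have
\begin{gather*}
\norm{\cP_A^\perp(H')}_*\le\tfrac65k,\qquad
\norm{\cP_A(H')}_*\ge\inr{A/k,H'}\ge\tfrac45k,\\
\norm{H'_{B^c}}_1\le\tfrac{16}5k^2,\qquad\norm{H'_B}_1\ge\tfrac45k^2 .
\end{gather*}
So $H'$ satisfies \eqref{eq:cone} for every $\beta$, and $H'_B\neq0$.

For (i) we use a projection, as in \cite{Oymak}. Let $E$ be the orthogonal
projection of $H$ onto the span of the $\Omega_j$. Applying \eqref{eq:iso} to an
orthonormal basis of this span gives a choice of the four sets with
$\norm E_F\le4k\sqrt d/n$. Then $\norm E_*\le4k\sqrt{d/n}\le k/5$ and
$\norm E_1\le4k\sqrt d\le k^2/5$. As $\omega(H')=0$, we conclude that
$\mu(A,\beta)=\infty$.

For (ii), take $E=0$ and put $\bar v^2=\sum_j\norm{\Omega_j}_F^2/(dn^2)$. By
\eqref{eq:iso}, some choice of the sets has
$\norm{\omega(H)}_2^2/d\le16k^2\bar v^2$. Since $\norm{H_B}_F=k$, this gives
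$\mu(A,\beta)^2\ge1/(16\bar v^2)$. It remains to note that
$v_\infty^2\ge\bar v^2$, that $v_\op^2\ge n\bar v^2$ by taking a trace, and that
$\alpha^2+(1-\alpha)^2\ge1/2$. \hfill$\square$

\subsection{Concentration inequalities for the cut features}\label{sec:conc}

We use standard facts on sub-gaussian and sub-exponential variables
\cite[Chapter~2]{Ver}. For $p\ge2$ and a fixed vector $a$, we have
$\norm{a^\top\xi_j}_{L^p}\le C\sqrt p\,\norm a_2$, and likewise for $\eta_j$.
Conditioning on $\eta_j$ and applying Minkowski's inequality gives
\begin{equation}\label{eq:chaos}
\norm{\xi_j^\top H\eta_j}_{L^p}
\le C\sqrt p\,\Big(\sum_i\norm{(H\eta_j)_i}_{L^p}^2\Big)^{1/2}\le Cp\norm H_F .
\end{equation}
So $\xi_j^\top H\eta_j$ is centered and sub-exponential, with norm at most
$C\norm H_F$.

Let $w\in\R^d$ be independent of the cuts, with independent coordinates satisfying
$\E e^{uw_j}\le e^{u^2/2}$. Put
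\[
Z=\sum_jw_j\xi_j\eta_j^\top,\qquad
\Lambda=\max\Big\{\Big|\sum_jw_j\Big|,\ \Big\|\sum_jw_j\xi_j\Big\|_\infty,\
\Big\|\sum_jw_j\eta_j\Big\|_\infty,\ \norm Z_\infty\Big\}.
\]
Given the cuts, $\Lambda$ is the largest absolute value of $(n+1)^2$ sub-gaussian
variables with variance factor at most $Cd$. Hence
\begin{equation}\label{eq:Lambda}
\E\Lambda\le C\sqrt{dL},\qquad\P\big(\Lambda>C\sqrt{dL}\big)\le1/n .
\end{equation}
For a block $B=I\times J$, separating the rows in $I$ from the others gives
$\theta\norm{H\one}_1\le\sqrt k\,\norm H_\theta+\norm{H_{B^c}}_1$. The same holds
for the columns. By \eqref{eq:expand}, for all $B$ and $H$,
\begin{equation}\label{eq:split}
2|\inr{w,\omega(H)}|\le3\Lambda\big(\sqrt k\,\norm H_\theta+\norm{H_{B^c}}_1\big)
+|\inr{Z_B,H_B}| .
\end{equation}

\begin{proposition}\label{prop:lower}
Let $D$ be any number with $D\ge kL$, and let $d\ge CD$. With probability at least
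$1-e^{-cd}$, for all blocks $B$ and all matrices $H$,
\[
\norm H_\theta\le C\,\frac{\norm{\omega(H)}_2}{\sqrt d}+\frac{R_B(H)}{24\sqrt D}.
\]
\end{proposition}

\begin{proof}
By homogeneity, it suffices to show that $\norm{\omega(H)}_2\ge c\sqrt d$ on
\[
\mathcal K=\{H:\ \norm H_\theta=1,\ R_B(H)\le24\sqrt D\text{ for some block }B\}.
\]
We use Mendelson's small-ball inequality \cite{Men}, in the form of
\cite[Proposition~5.1]{Tropp}. For i.i.d.\ matrices $\Omega_j$, independent uniform
signs $w_j$, and any $a,t>0$, it states that with probability at least
$1-e^{-t^2/2}$,
\begin{equation}\label{eq:sb}
\inf_{H\in\mathcal K}\norm{\omega(H)}_2\ge
a\sqrt d\inf_{H\in\mathcal K}\P\big(|\inr{\Omega_1,H}|\ge2a\big)
-\frac2{\sqrt d}\,\E\sup_{H\in\mathcal K}\inr{w,\omega(H)}-at .
\end{equation}
Let $\norm H_\theta=1$. By \eqref{eq:expand} and \eqref{eq:chaos}, we have
$\E\inr{\Omega_1,H}^2\ge9/64$ and $\E\inr{\Omega_1,H}^4\le C$. By the
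Paley--Zygmund inequality, the probability in \eqref{eq:sb} is at least an absolute
constant $c_0>0$ when $a=1/8$.

To bound the supremum, put $\rho=\lceil D/k\rceil$. Let $Y$ be the supremum of
$\inr{Z,X}$ over the matrices $X$ that are supported on some block, have rank at
most $\rho$, and satisfy $\norm X_F=1$. For every block,
$\sum_{i\le\rho}\sigma_i(Z_B)^2\le Y^2$. Hence $\sigma_i(Z_B)\le Y/\sqrt\rho$ for
$i>\rho$. If $H\in\mathcal K$ and $B$ is a corresponding block, then
$\norm{H_B}_*\le24\sqrt\rho$, and von Neumann's trace inequality gives
\[
|\inr{Z_B,H_B}|\le Y\norm{H_B}_F+\frac Y{\sqrt\rho}\norm{H_B}_*\le25\,Y .
\]
On each block, the matrices $X$ above admit a $\frac14$-net with at most
$36^{(2k+1)\rho}$ points \cite[Lemma~3.1]{CP}. The difference of two such matrices
is a sum of two orthogonal matrices of rank at most $\rho$. So $Y$ exceeds the
maximum over the union of the nets by at most $\frac{\sqrt2}4Y$, and is at most
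twice this maximum. The union has at most $n^{2k}36^{(2k+1)\rho}\le e^{CD}$ points.
By \eqref{eq:chaos}, Bernstein's inequality and a union bound,
\[
\E Y\le C(\sqrt{dD}+D)\le C\sqrt{dD}.
\]
Finally, $\norm{H_{B^c}}_1\le24\sqrt{D/L}$ and $kL\le D$. Thus \eqref{eq:Lambda}
and \eqref{eq:split} give $\E\sup_{\mathcal K}\inr{w,\omega(H)}\le C\sqrt{dD}$.
With $t=c_0\sqrt d/2$, the right side of \eqref{eq:sb} is at least
$c_0\sqrt d/16-C\sqrt D$. This is at least $c\sqrt d$ when $d/D$ is large enough.
\end{proof}

\begin{proposition}\label{prop:noise}
Under the assumptions of Theorem~\ref{thm:noise}, fix a block $B$. With probability
at least $1-4/n$, for all $H$,
\[
|\inr{N,\omega(H)}|\le C\sigma\sqrt d\,\big(\sqrt D\,\norm H_\theta+R_B(H)\big).
\]
\end{proposition}

\begin{proof}
Take $w=N/\sigma$. By \eqref{eq:Lambda} and \eqref{eq:split}, it suffices to show
that $\norm{Z_B}_\op\le C\sqrt{dk}$ with probability at least $1-3/n$. Each of the
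bounds $\norm w_2\le C\sqrt d$ and $\norm w_\infty\le C\sqrt{\log(dn)}$ fails with
probability at most $1/n$.

Now condition on $w$, and view $Z_B$ as a $k\times k$ matrix. Its operator norm is
at most twice the maximum of $a^\top Z_Ba'$ over $a,a'$ in a $\frac14$-net of the
unit sphere, which we take with at most $9^k$ points. By \eqref{eq:chaos},
Bernstein's inequality and a union bound,
\[
\norm{Z_B}_\op\le C\big(\norm w_2\sqrt k+\norm w_\infty k\big)
\]
with probability at least $1-e^{-k}\ge1-1/n$. Since $d\ge kL$, we have
$k\log(dn)\le k\log(d/k)+2kL\le3d$. Both terms are therefore at most $C\sqrt{dk}$.
\end{proof}

\end{document}
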